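# Optimal Switching Curves for Attaining a Target Count in Intensity Control of State-Dependent Birth–Death Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to maximize the probability that a birth–death process sits at a prescribed count at a deadline, when its intensities can be chosen within bounds that depend on the state and on time. We work in density-dependent scaling, with bounds that are Lipschitz and nondegenerate around the states from which the fluid model can reach the target. The optimal switching curve is shown to converge. Its limit is the unique curve along which two constrained large-deviation costs agree. For arrival processes with time-independent bounds, this condition becomes an explicit scalar equation. If moreover the two bounds are proportional, the limiting switching times are sums of local characteristic durations if and only if arrivals never raise the intensity. Explicit curves are also obtained for single-server and many-server queues away from their boundaries.

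*Keywords:* Point processes, Intensity control, Birth–death processes, Large deviations, Free boundary problems

## 1. Introduction

Let $S$ be a count that rises by one at each arrival and falls by one at each departure. A controller chooses the arrival intensity in $[\lambda_a,\lambda_b]$ and the departure intensity in $[\mu_b,\mu_a]$, where the four bounds may depend on the count and on time. The objective is

$$\max_\pi\ \mathbb P^\pi[S_T=C]. \tag{1}$$

We call $(\lambda_a,\mu_a)$ *mode $a$* and $(\lambda_b,\mu_b)$ *mode $b$*. They push the count down and up, respectively, as hard as possible.

Defourny [1] treats (1) with constant bounds and no departures. There, mode $b$ is optimal when the remaining time is at most $\theta$ per missing arrival, where

$$\theta=\frac{\log(\lambda_b/\lambda_a)}{\lambda_b-\lambda_a} \tag{2}$$

is the *characteristic duration*. Several applications that motivate [1] fall outside that model. Queues have departures, processing rates depend on the workload, and social activity is self-exciting.

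Published results for such models are structural or numerical. Bang-bang policies are optimal [2, 3], threshold policies arise in terminal-value birth–death problems [4], and thresholds can be computed recursively [5, 6]. Their large-scale shape has been conjectured to be affine in a related yield management model with constant rates [7]. A fluid approximation cannot locate the threshold, because it is indifferent between the modes wherever the target is reachable with slack.

This paper locates the threshold for large systems, under the regularity and nondegeneracy conditions of Assumption A below. A candidate curve assigns one side to each mode. From a point of the curve, run a single mode until the deadline, and consider the event that the target is reached without leaving that mode's side. We prove that exactly one curve gives these two events the same exponential cost at each of its points, and that the optimal thresholds converge to this curve (Theorem 1). We then derive the equation that replaces (2) for state-dependent arrival processes, and solve two queueing models.

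Several ingredients are classical. The increments of the value function follow Siegmund duals of the two modes [8]. Locating a front through constrained action functionals goes back to Freidlin [9], and we use the relaxed limits of Barles and Perthame [10]. The limit problem resembles growth models in which each type must travel through its own territory [11, 12]. The main difficulty is uniqueness, since there is no translation invariance and no a priori regularity of the threshold. We obtain it by displacing each path by an amount that grows with the cost it has accumulated.

Section 2 gives the optimality conditions, and Section 3 establishes the threshold structure. Section 4 proves the main theorem. Sections 5 and 6 contain explicit solutions and numerical values, and Section 7 discusses limitations.

## 2. Optimality conditions

Throughout, $t\in[0,T]$ is the time-to-go and $k=C-S\in\mathbb Z$ is the count-to-go. We consider a sequence of systems indexed by a size $n\to\infty$, with bounds $\lambda_i^n(t,k)$ and $\mu_i^n(t,k)$ for $i\in\{a,b\}$. For each $n$, these are nonnegative, bounded, and continuous in $t$ uniformly in $k$. A boundary, such as an empty queue, is modeled by vanishing intensities.

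**Assumption A.** There are bounded Lipschitz functions $\lambda_a\le\lambda_b$ and $\mu_b\le\mu_a$ on $[0,T]\times\mathbb R$ with the following properties.

(i) We have $\inf\lambda_a>0$, and either $\inf\mu_b>0$ or $\mu_a=\mu_b=0$. The drifts $f_i=\lambda_i-\mu_i$ satisfy $f_a<f_b$.

(ii) Let $\chi_i'=f_i(t,\chi_i)$ and $\chi_i(0)=0$, and define the *funnel*

$$F=\{(t,x):\chi_a(t)\le x\le\chi_b(t)\}.$$

There is an open neighborhood $U$ of $F$ in $[0,T]\times\mathbb R$ such that $\lambda_i^n(t,k)=n\lambda_i(t,k/n)$ and $\mu_i^n(t,k)=n\mu_i(t,k/n)$ whenever $(t,k/n)\in U$.

The funnel consists of the states from which the fluid model can reach the target. No scaling is required outside $U$. Solutions of $x'=f_i(t,x)$ are called *$i$-characteristics*. The letter $M$ denotes constants that do not depend on $n$.

Let $V(t,k)$ be the optimal probability of success in system $n$. Put

$$D(t,k)=V(t,k-1)-V(t,k),\qquad u=D^+,\qquad w=D^-,$$

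so that $D=u-w$ and $0\le u,w\le1$. The function $V$ is the unique bounded solution of the Hamilton–Jacobi–Bellman equation [3, Chapter VII]

$$\partial_tV(k)=\max_{\lambda\in[\lambda_a^n,\lambda_b^n]}\lambda D(k)+\max_{\mu\in[\mu_b^n,\mu_a^n]}\big(-\mu D(k+1)\big),\qquad V(0,k)=1_{\{k=0\}}, \tag{3}$$

and measurable maximizers define an optimal policy. Taking differences in $k$ gives

$$\partial_tD=\mathcal G_bu-\mathcal G_aw, \tag{4}$$

where

$$\mathcal G_ig(k)=\lambda_i^n(k-1)g(k-1)+\mu_i^n(k)g(k+1)-\big(\lambda_i^n(k)+\mu_i^n(k-1)\big)g(k).$$

This is the forward operator of a chain that jumps up from $k$ at rate $\lambda_i^n(k)$ and down at rate $\mu_i^n(k-1)$. Thus (4) describes two unit masses, $w$ started at $0$ and $u$ started at $1$, which move according to different laws and cancel where they meet.

## 3. Unimodality properties

The first result extends Proposition 1 of [1]; compare also [4].

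**Proposition 1.** *For each $t$, the sequence $V(t,\cdot)$ is unimodal.*

*Proof.* Apply Euler's scheme to (3), with a step $h$ such that $h$ times any intensity is at most $1/3$. One step replaces $D$ by

$$\tilde D=(I+h\mathcal G_b)u-(I+h\mathcal G_a)w.$$

Both matrices are tridiagonal and nonnegative. Their diagonal entries are at least $1/3$ and their other entries are at most $1/3$.

Suppose $D(k)\le0$ for $k\le y$ and $D(k)\ge0$ for $k>y$. Then $\tilde D(k)\le0$ for $k\le y-1$, $\tilde D(k)\ge0$ for $k\ge y+2$, and

$$\tilde D(y)\le\tfrac13\big(u(y+1)-w(y)\big)\le\tilde D(y+1).$$

So each step preserves unimodality. The scheme converges because (3) is a Lipschitz differential equation in $\ell^\infty$, and unimodality passes to the limit. $\square$

Since the intensities are bounded, $V(t,k)\to0$ as $|k|\to\infty$. Let $y_n(t)$ be any maximizer of $V(t,\cdot)$. Then

$$u(t,k)=0\ \text{ for }k\le y_n(t),\qquad w(t,k)=0\ \text{ for }k>y_n(t). \tag{5}$$

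By (3), mode $a$ is optimal for $k<y_n(t)$ and mode $b$ is optimal for $k>y_n(t)$. At $k=y_n(t)$ it is optimal to minimize both intensities.

Define

$$\underline y(t)=\liminf_{n\to\infty,\ s\to t}\frac{y_n(s)}n,\qquad \overline y(t)=\limsup_{n\to\infty,\ s\to t}\frac{y_n(s)}n .$$

These functions are lower and upper semicontinuous, respectively.

**Proposition 2.** *Under Assumption A, $\chi_a\le\underline y\le\overline y\le\chi_b$. For each $t$, there are states $j_n$ with $j_n/n\to\chi_a(t)$ and $w(t,j_n)\ge n^{-3}$ for large $n$. The same holds with $\chi_b$ and $u$.*

*Proof.* Fix a small $\delta>0$ and any policy. Consider the martingale part of the scaled count-to-go, accumulated only while the state is in $U$. It has jumps of size $1/n$ at rate at most $Mn$. Its absolute value therefore stays below any fixed $\epsilon>0$, except with exponentially small probability.

On that event, follow a successful trajectory backward from the deadline. By Gronwall's inequality, it stays between $\chi_a-M\epsilon$ and $\chi_b+M\epsilon$ as long as it is in $U$. For small $\epsilon$ it thus never leaves $U$. Hence $V(t,k)$ is exponentially small, uniformly over $k/n\notin[\chi_a(t)-\delta,\chi_b(t)+\delta]$.

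Next, let $g\le V$ be the probability of success when mode $i$ is always used. It satisfies

$$\partial_tg(k)=\lambda_i^n(k)g(k-1)+\mu_i^n(k)g(k+1)-\big(\lambda_i^n(k)+\mu_i^n(k)\big)g(k).$$

This is the forward equation of a chain started at $0$, with upward rate $\lambda_i^n(k+1)$ and downward rate $\mu_i^n(k-1)$, plus a potential. The potential is bounded by $M$ near $F$, by the Lipschitz assumption. The scaled chain stays within $\delta$ of $\chi_i$ with probability tending to one. By the Feynman–Kac formula, for large $n$ and every $t$, some $k$ with $|k/n-\chi_i(t)|\le\delta$ has $V(t,k)\ge1/(Mn)$.

These two estimates place every scaled maximizer within $\delta$ of the funnel. They also show that $V(t,\cdot)$ rises by at least $1/(2Mn)$ over $O(n)$ states whose scaled positions are within $2\delta$ of $\chi_a(t)$. One of these increments is at least $n^{-3}$. Let $\delta$ decrease slowly with $n$. The argument at $\chi_b$ is the same. $\square$

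## 4. Optimal intensity policy

For $i\in\{a,b\}$, define

$$H_i(t,x,p)=\lambda_i(t,x)(e^p-1)+\mu_i(t,x)(e^{-p}-1),\qquad L_i(t,x,v)=\sup_{p\in\mathbb R}\,[pv-H_i(t,x,p)].$$

All paths are absolutely continuous. The *action* of a path on $[0,t]$ is $A_i(\gamma)=\int_0^tL_i(s,\gamma,\gamma')\,ds$. For a function $z$ with $\chi_a\le z\le\chi_b$ and a point $(t,x)\in F$, set

$$\begin{aligned}
I_a(z;t,x)&=\inf\{A_a(\gamma):\ \gamma(0)=0,\ \gamma(t)=x,\ \chi_a\le\gamma\le z\},\\
I_b(z;t,x)&=\inf\{A_b(\gamma):\ \gamma(0)=0,\ \gamma(t)=x,\ z\le\gamma\le\chi_b\}.
\end{aligned}$$

We call $z$ *balanced* if it is continuous and

$$I_a(z;t,z(t))=I_b(z;t,z(t))<\infty\qquad\text{for all }t\in[0,T]. \tag{6}$$

**Theorem 1.** *Under Assumption A there is exactly one balanced curve $y$, and*

$$\sup_{0\le t\le T}\left|\frac{y_n(t)}n-y(t)\right|\longrightarrow0 .$$

*In particular, for every $\delta>0$ and all large $n$, mode $a$ is optimal wherever $k/n\le y(t)-\delta$, and mode $b$ is optimal wherever $k/n\ge y(t)+\delta$.*

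The proof has a probabilistic part and a deterministic part. The first shows that a path of one mode can be stopped only by a path of the other mode that costs no more. The second shows that this property determines the curve. Each lemma has a mirror image, obtained by exchanging $a$ with $b$, $w$ with $u$, and up with down. We give the proof for mode $a$, and comment on mode $b$ only where it differs.

### 4.1. Paths and costs

We use the sample-path large deviation principle for density-dependent jump processes [13, Chapter 5], [14], in the following form. Let $Y^i$ jump up from $k$ at rate $n\lambda_i(t,k/n)$ and down at rate $n\mu_i(t,(k-1)/n)$. Start it from $j_n$ at time $r_n$, and hold it constant before that time. If $(r_n,j_n/n)\to(r,x)$, then $Y^i/n$ satisfies the large deviation principle in the uniform topology, with speed $n$ and rate $\int_r^TL_i$ on paths starting from $x$. The rate function has compact level sets.

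Here the nonzero rates have bounded Lipschitz logarithms, so this statement also follows from the Poisson case by Girsanov's formula and Varadhan's lemma. Compactness shows that $I_a$ and $I_b$ are attained when finite.

It is convenient to use the one-sided Lagrangians

$$\ell_a=\sup_{p\ge0}[pv-H_a],\qquad \ell_b=\sup_{p\le0}[pv-H_b].$$

Thus $\ell_a=L_a$ for $v\ge f_a$ and $\ell_a=0$ for $v\le f_a$. The *cost* of a path is $J_i(\gamma)=\int_0^t\ell_i(s,\gamma,\gamma')\,ds\le A_i(\gamma)$. An *$a$-path* has $\gamma(0)\le0$ and $J_a(\gamma)<\infty$. A *$b$-path* has $\gamma(0)\ge0$ and $J_b(\gamma)<\infty$.

**Lemma 1.** *Let $\gamma$ be an $a$-path on $[0,t]$ with $\gamma(t)\ge\chi_a(t)$. There is a path $\hat\gamma$ from $0$ to $\gamma(t)$ such that $\chi_a\le\hat\gamma\le\max(\gamma,\chi_a)$ and $A_a(\hat\gamma)\le J_a(\gamma)$.*

*Proof.* Label each $a$-characteristic by its value at time $0$. This is a bi-Lipschitz change of coordinates. Let $\xi(s)$ be the label of $(s,\gamma(s))$, and let $\hat\gamma$ be the path with label

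$$\hat\xi(s)=\max\Big(0,\ \min_{s\le r\le t}\xi(r)\Big).$$

The endpoint and order conditions hold. Since $\hat\xi$ is nondecreasing, $\hat\gamma'\ge f_a(s,\hat\gamma)$ almost everywhere, so $L_a=\ell_a$ along $\hat\gamma$. On $\{\hat\gamma\ne\gamma\}$ the label is locally constant and the integrand vanishes. On $\{\hat\gamma=\gamma\}$ the derivatives agree almost everywhere. $\square$

### 4.2. How a mode is stopped

**Lemma 2.** *If $(t_n,k_n/n)\to(t,x)\in F$, possibly along a subsequence, then*

$$\limsup\tfrac1n\log w(t_n,k_n)\le-I_a(\overline y;t,x),\qquad \limsup\tfrac1n\log u(t_n,k_n)\le-I_b(\underline y;t,x).$$

*Proof.* We have $\partial_tw\le\mathcal G_aw$ almost everywhere. Where $w(k)>0$, this follows from (4), because $u(k)=0$ implies $\mathcal G_bu(k)\ge0$. Where $w(k)=0$, the left side vanishes almost everywhere and the right side is nonnegative.

Fix a continuous $z>\overline y$ and a small $\delta>0$. Let $\psi$ be a Lipschitz cutoff equal to $0$ below $\chi_a-2\delta$ and to $1$ above $\chi_a-\delta$. By (5) and Proposition 2, for large $n$ the function $g=\psi w$ vanishes above $z$ and is supported in a fixed compact subset of $U$. It satisfies the forward inequality for $Y^a$, with a source of size at most $Mn$ supported in

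$$\Sigma=\{(s,\xi):\chi_a(s)-3\delta\le\xi\le\chi_a(s)\}.$$

Because $g$ vanishes above $z$, the inequality remains true when killing at an arbitrarily large rate is added there. Variation of constants gives

$$w(t_n,k_n)\le Mn^2\sup_{(r,j/n)\in\Sigma,\ r\le t_n}\mathbb P_{r,j}\big[Y^a\le nz\text{ on }[r,t_n),\ Y^a_{t_n}=k_n\big].$$

Pass to a subsequence along which nearly maximizing starting points converge, and apply the large deviation upper bound. A path starting in $\Sigma$ can be extended back to time $0$ along a characteristic, at no cost and below $\chi_a$. By Lemma 1, the exponent is therefore at most $-I_a(z;t,x)$.

Finally, let $z$ decrease pointwise to the upper semicontinuous function $\overline y$. Compactness of level sets gives $I_a(z;t,x)\uparrow I_a(\overline y;t,x)$. $\square$

Let $\chi_a\le z\le\chi_b$. We say that $z$ *stops mode $a$* if it is lower semicontinuous and

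$$I_b(z;t,\gamma(t))\le J_a(\gamma) \tag{7}$$

for every $t>0$ and every $a$-path with $\gamma<z$ on $[0,t)$ and $\gamma(t)\ge z(t)$. Stopping mode $b$ is the mirror property. By Lemma 1, a balanced curve stops both modes.

**Lemma 3.** *The function $\underline y$ stops mode $a$, and $\overline y$ stops mode $b$.*

*Proof.* Take $\gamma$ as in the definition, with $z=\underline y$. Put $x=\gamma(t)$ and $c=J_a(\gamma)$. Then $(t,x)\in F$. Suppose that $I_b(\underline y;t,x)>c+3\epsilon$ for some $\epsilon>0$, and set $\rho_n=e^{-n(c+3\epsilon)}$.

By Lemma 2, there is an open neighborhood $N\subset U$ of $(t,x)$ on which $u\le\rho_n$ for all large $n$. By (5), the same bound eventually holds on each compact subset of the open set

$$O=N\cup\{(s,\xi)\in U:\xi<\underline y(s)\}.$$

We construct a path in $O$ that passes strictly above $(t,x)$. Let $s_0>0$ be the last time at which $\gamma\le\chi_a$. The restriction of $\hat\gamma$ to $[s_0,t]$ starts on $\chi_a$, has action at most $c$, and has its graph in $O$. Translate it upward by a small $\delta>0$. Extend it backward with velocity $f_a+\frac12\inf\lambda_a$ until it meets $\chi_a$, which happens at a time $s_1=s_0-O(\delta)>0$. If $t<T$, also extend it slightly past $t$ along a characteristic. (For mode $b$, the connecting velocity $f_b-\frac12\inf\lambda_a$ has bounded Lagrangian even without departures.)

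A translation by $\delta$ changes $L_a(s,\xi,v)$ by at most $M\delta(1+|v|)$. For small $\delta$, the new path therefore lies in $O$ and has action at most $c+\epsilon$. Surround it by a tube $\mathcal T$ made of finitely many rectangles, with closure in $O$, whose sections near time $t$ lie above $x+\delta/2$.

On $\mathcal T$ and its neighboring states, the function $G=-D=w-u$ satisfies $G\ge-\rho_n$. By (4), on $\mathcal T$ we also have

$$\partial_sG=\mathcal G_aG+(\mathcal G_a-\mathcal G_b)u\ge\mathcal G_aG-Mn\rho_n .$$

Let $j_n$ be given by Proposition 2 at time $s_1$. Apply variation of constants on successive rectangles, with $Y^a$ killed on leaving $\mathcal T$. For large $n$, uniformly over $s$ near $t$, the large deviation lower bound gives

$$\begin{aligned}
\sum_{k:(s,k/n)\in\mathcal T}G(s,k)&\ge n^{-3}\,\mathbb P_{s_1,j_n}[Y^a/n\text{ stays in }\mathcal T]-Mn^2\rho_n\\
&\ge n^{-3}e^{-n(c+2\epsilon)}-Mn^2\rho_n>0 .
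\end{aligned}$$

Hence $w(s,k)>0$ for some $k>n(x+\delta/2)$. By (5), $\underline y(t)\ge x+\delta/2$. This contradicts $x\ge\underline y(t)$. $\square$

### 4.3. A comparison principle

For an $i$-path $\gamma$, let $c(s)$ be its cost on $[0,s]$. Given $\epsilon>0$, define

$$m(s)=\epsilon\,e^{K(s+c(s))},\qquad \gamma^\epsilon=\begin{cases}\gamma-m&\text{if }i=a,\\ \gamma+m&\text{if }i=b.\end{cases} \tag{8}$$

**Lemma 4.** *There is a constant $K$, depending only on the rate functions, such that $J_i(\gamma^\epsilon)\le J_i(\gamma)/(1+\epsilon)$ for every $i$-path and every $\epsilon>0$.*

*Proof.* Let $i=a$. At almost every time, write $\ell=\ell_a(s,\gamma,\gamma')$ and $\tilde\ell=\ell_a(s,\gamma-m,\gamma'-m')$. Note that $m'=Km(1+\ell)$.

Let $p\ge0$ attain the supremum defining $\tilde\ell$. If $p=0$, then $\tilde\ell=0$. Otherwise,

$$\lambda_ae^p-\mu_ae^{-p}=\gamma'-m'\le\gamma'\le\ell+M,$$

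with the rates evaluated at $\gamma-m$. Together with $H_a(p)\ge pf_a$, this gives

$$e^p\le M(1+\ell),\qquad \tilde\ell\le Mp(1+\ell).$$

The Lipschitz assumption gives $|H_a(s,\gamma-m,p)-H_a(s,\gamma,p)|\le Mmpe^p$. Therefore

$$\tilde\ell\le\ell-pm'+Mmpe^p\le\ell-(K-M)\,mp\,(1+\ell)\le\ell-\epsilon\tilde\ell$$

for $K$ large enough, since $m\ge\epsilon$. Integrate over time.

Mode $b$ with departures is symmetric. Without departures, $\gamma'\ge0$, so $\gamma'+m'>0$ and a maximizer $p\le0$ exists. In that case $H_b$ changes by at most $Mm|p|$ and $\tilde\ell\le M|p|$, and the same computation applies. $\square$

**Lemma 5.** *Suppose that $\underline z$ stops mode $a$ and $\overline z$ stops mode $b$. For every $\epsilon>0$, each $a$-path $\gamma\le\overline z$ satisfies $\gamma^\epsilon<\underline z$, and each $b$-path $\gamma\ge\underline z$ satisfies $\gamma^\epsilon>\overline z$.*

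*Proof.* Fix $\epsilon$, and call a path *bad* if it violates the statement. Let $\gamma$ be a bad $a$-path. Truncate it at the first time $t$ at which $\gamma^\epsilon(t)\ge\underline z(t)$. This time exists by semicontinuity, and it is positive.

By (7) and Lemma 4, there is a $b$-path $\eta\ge\underline z$ with

$$\eta(t)=\gamma^\epsilon(t),\qquad J_b(\eta)\le J_a(\gamma)/(1+\epsilon).$$

The displacement in (8) increases with the cost, so

$$\eta^\epsilon(t)=\gamma(t)-\epsilon e^{K(t+J_a(\gamma))}+\epsilon e^{K(t+J_b(\eta))}\le\gamma(t)\le\overline z(t).$$

Thus $\eta$ is bad. The mirror argument applies to bad $b$-paths. Iterating, we obtain bad paths of arbitrarily small cost.

On the other hand, an $a$-path satisfies $\gamma'-f_a(s,\gamma)\le\ell_a/p+Mp$ for every $p\in(0,1]$. Gronwall's inequality gives $\gamma\le\chi_a+M\sqrt{J_a(\gamma)}$ when $J_a(\gamma)\le1$. A sufficiently cheap $a$-path therefore has $\gamma^\epsilon<\chi_a\le\underline z$, and is not bad. The same holds for $b$-paths, which is a contradiction. $\square$

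### 4.4. Proof of Theorem 1

*Convergence.* Let $B=\sup(\lambda_b+\mu_a)$. Standing still costs at most $B$ per unit time in either mode. Let $E_a$ be the set of points $(t,x)\in[0,T]\times\mathbb R$ reached by an $a$-path $\gamma\le\overline y$ of cost at most $Bt$. Define $E_b$ in the same way, with $b$-paths $\gamma\ge\underline y$.

The set $E_a$ contains all points on or below $\chi_a$. It is closed, by Lemma 1, compactness of level sets, and upper semicontinuity of $\overline y$. It is also stable under lowering $x$, as one sees by taking the minimum of a path and a characteristic. Likewise, $E_b$ is closed and stable under raising $x$.

We claim that these two sets cover $[0,T]\times\mathbb R$. They cover time $0$. Suppose that $(t,x)$ is in neither set, and let $s_0<t$ be the last earlier time with $(s_0,x)\in E_a\cup E_b$. Assume that $(s_0,x)\in E_a$, through a path $\gamma$; the other case is symmetric.

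By Lemmas 3 and 5, $\gamma^\epsilon<\underline y$ on $[0,s_0]$. Extend $\gamma^\epsilon$ to time $t$ at the constant level $x_\epsilon=\gamma^\epsilon(s_0)<x$. For $s\ge s_0$, its cost on $[0,s]$ is at most $Bs$. If it first reaches or exceeds $\underline y$ at a time $s\in(s_0,t]$, then (7) gives $(s,x_\epsilon)\in E_b$. Hence $(s,x)\in E_b$, contrary to the choice of $s_0$. So the extension stays below $\underline y\le\overline y$, and $(t,x_\epsilon)\in E_a$. Letting $\epsilon\to0$ gives $(t,x)\in E_a$, which is a contradiction. This proves the claim.

Lemma 5 with $\epsilon\to0$ shows that $x\le\underline y(t)$ on $E_a$ and $x\ge\overline y(t)$ on $E_b$. The claim therefore forces $\underline y=\overline y=:y$. Consequently $y$ is continuous and $y_n/n\to y$ uniformly. By closedness, $(t,y(t))$ belongs to both sets. So $I_i(t):=I_i(y;t,y(t))$ is finite for $i=a,b$.

*Balance.* Let $t>0$, and let $\gamma$ attain $I_a(t)$. The path $\gamma(s)-\delta(t-s)$ first meets $y$ at time $t$. Its cost tends to $J_a(\gamma)$ as $\delta\to0$, by dominated convergence, since $1+\ell_a$ is comparable to $1+v^+\log(1+v^+)$. Thus (7) gives $I_b(t)\le I_a(t)$. With departures, the reverse inequality is symmetric.

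Without departures, let $\gamma$ attain $I_b(t)$. It is nondecreasing, so $y\le y(t)$ on $[0,t]$. Let $t_1$ be the first time at which $y$ equals $y(t)>0$. Then $\gamma$ is constant on $[t_1,t]$, and the $b$-path $(1-\delta)\gamma+\delta y(t)$ first meets $y$ at $t_1$. Standing still is now free under $\ell_a$. Letting $\delta\to0$, we obtain

$$I_a(t)\le I_a(t_1)\le I_b(t)-\int_{t_1}^t\lambda_b(s,y(t))\,ds .$$

Hence $I_a(t)=I_b(t)$ and $t_1=t$. In particular, $y$ is strictly increasing when there are no departures.

*Uniqueness.* Let $z_1$ and $z_2$ be balanced. Apply Lemma 5 with $\overline z=z_1$ and $\underline z=z_2$ to a path attaining $I_a(z_1;t,z_1(t))$. Letting $\epsilon\to0$ gives $z_1(t)\le z_2(t)$. Exchanging the curves completes the proof. $\square$

## 5. Explicit switching curves

### 5.1. State-dependent arrival processes

Suppose that there are no departures, and that the arrival bounds are $n\,a(k/n)$ and $n\,b(k/n)$. Here $a<b$ are bounded Lipschitz functions with $\inf a>0$. Theorem 1 applies to every horizon. The inverse $\tau=y^{-1}$ gives the limiting critical time-to-go at count-to-go $nx$.

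**Proposition 3.** *On every interval $[0,X]$, $\tau$ is the only continuous, strictly increasing function such that $\int_0^x1/b\le\tau(x)\le\int_0^x1/a$ and*

$$\int_0^\infty\max_{0\le\xi\le x}\left[\int_\xi^x\frac{dr}{a(r)+\alpha}-\tau(x)+\tau(\xi)\right]d\alpha=\int_0^\infty\max_{0\le\xi\le x}\left[\tau(x)-\tau(\xi)-\int_\xi^x\frac{dr}{(b(r)-\beta)^+}\right]d\beta<\infty \tag{9}$$

*for all $x\in[0,X]$, with the convention $1/0=\infty$.*

*Proof.* Let $\tau$ be any continuous, strictly increasing function within the stated bounds, and let $z=\tau^{-1}$. By Theorem 1, it suffices to identify the two sides of (9) with $I_a(z;\tau(x),x)$ and $I_b(z;\tau(x),x)$.

By Lemma 1, the constraint $\gamma\ge\chi_a$ can be dropped. Describe a path by the times $\sigma(\xi)$ at which it passes the levels $\xi$. The remaining constraint is $\sigma\ge\tau$, with equality at $0$ and $x$. We first impose it only on a finite grid containing $0$ and $x$.

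On a grid cell, for $\alpha>-\min a$,

$$L_a(r,v)\ge v\log\big(1+\alpha/a(r)\big)-\alpha,$$

with equality at $v=a(r)+\alpha$. Since $a$ is Lipschitz, the crossing time $\int dr/(a+\alpha)$ takes every positive value exactly once. The cheapest crossing of a given duration therefore has velocity $a+\alpha$, and the derivative of its action with respect to the duration is $-\alpha$.

Minimizing over the grid times now gives $\sigma'=1/(a+\bar\alpha)$ for a step function $\bar\alpha$. By the first-order conditions, $\bar\alpha$ is nondecreasing and jumps only where $\sigma=\tau$. The bound $\tau\le\int1/a$, applied at the first positive grid point where $\sigma=\tau$, gives $\bar\alpha\ge0$. The action equals

$$\int_0^x\big[\log(1+\bar\alpha/a)-\bar\alpha\sigma'\big]\,dr=\int_0^\infty\int_0^x\Big(\frac1{a+\alpha}-\sigma'\Big)^+dr\,d\alpha. \tag{10}$$

For each $\alpha$, the inner integrand is positive on a final interval whose left endpoint is a grid point with $\sigma=\tau$. Since $\sigma\ge\tau$ at all grid points, the inner integral equals the left-hand maximum in (9), restricted to the grid.

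Take nested grids with dense union. The relaxed minima increase to $I_a$ by compactness, and the integrals converge to the left side of (9) by monotone convergence.

For mode $b$, the constraint is $\sigma\le\tau$. The same argument gives $\sigma'=1/(b-\bar\beta)$, with $\bar\beta\ge0$ nondecreasing, and yields the right side of (9). $\square$

Each maximum in (9) is the content of a fluid queue indexed by $\alpha$ or $\beta$. The switching time keeps the total contents of the two families equal. It can thus depend on all the states between the current count and the target in a nonadditive way.

A natural extension of [1] would add up the local durations $\theta(x)=\log(b(x)/a(x))/(b(x)-a(x))$. The next result addresses when this is correct.

**Proposition 4.** *(i) If $1/\theta-a$ and $b-1/\theta$ are nondecreasing on $[0,X]$, then*

$$\tau(x)=\int_0^x\theta(r)\,dr\qquad\text{for all }x\in[0,X]. \tag{11}$$

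*(ii) If $b/a$ is constant, then (11) holds if and only if $a$ is nondecreasing on $[0,X]$, that is, arrivals never raise the intensity in this range.*

*Proof.* Put $\phi(r)=r-1-\log r$. The definition of $\theta$ gives $\phi(a\theta)=\phi(b\theta)$.

(i) Insert (11) into (9). The functions $1/(a+\alpha)-\theta$ and $\theta-1/(b-\beta)^+$ are positive on final intervals. Each maximum is therefore the integral of a positive part. The two sides become $\int_0^x\phi(a\theta)$ and $\int_0^x\phi(b\theta)$, which agree.

(ii) The numbers $\kappa_a=1-a\theta$ and $\kappa_b=b\theta-1$ are positive constants, so sufficiency follows from (i).

Conversely, assume (11). Take the grid solution $\bar\beta$ from the preceding proof, at $x=X$. Define a function $h$ and a nondecreasing function $\bar\alpha$ by

$$\bar\beta=(1+h)\kappa_b/\theta,\qquad \bar\alpha=(1+h)\kappa_a/\theta .$$

Since $\sigma=\tau$ at the endpoints and at the jumps of $\bar\beta$, the relaxed $b$-action is

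$$\int_0^X\big[\log(1-\bar\beta/b)+\bar\beta\theta\big]=\int_0^X\big[\phi(b\theta)-\phi(1-\kappa_bh)\big].$$

On the left of (9), choose $\xi$ to be the left endpoint of $\{\bar\alpha>\alpha\}$, or $X$ if that set is empty. This gives

$$I_a\ge\int_0^X\big[\log(1+\bar\alpha/a)-\bar\alpha\theta\big]=\int_0^X\big[\phi(a\theta)-\phi(1+\kappa_ah)\big].$$

Set $\Delta(h)=\phi(1-\kappa_bh)-\phi(1+\kappa_ah)$. Since $I_a=I_b$, we have $\limsup\int_0^X\Delta(h)\le0$ as the grid is refined. Now $\Delta(-1)=\Delta(0)=0$, and

$$\Delta'(h)=h\left[\frac{\kappa_b^2}{1-\kappa_bh}-\frac{\kappa_a^2}{1+\kappa_ah}\right].$$

The bracket is strictly increasing, and by Rolle's theorem it vanishes in $(-1,0)$. Thus $\Delta$ is positive on $(-1,0)$, and positive and increasing on $(0,1/\kappa_b)$.

On the first constancy interval of $\bar\beta$, we have $\int1/(b-\bar\beta)=\int\theta$. Hence $\bar\beta\ge\min(b-1/\theta)>0$, and $h$ stays uniformly away from $-1$. It follows that $h\to0$ in measure. So $\kappa_b/\theta$, a positive multiple of $a$, is a limit in measure of nondecreasing functions. Being continuous, it is nondecreasing. $\square$

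For a self-exciting process with proportional bounds, the additive rule therefore misplaces the threshold, at some times, by a number of states of order $n$.

### 5.2. Queues

For time-independent rates, $L_a-L_b$ increases strictly from a negative to a positive value as the velocity runs from $f_a$ to $f_b$. Let $v$ be its zero, which depends on the state. This is the equal-rate point familiar from Chernoff's work on hypothesis testing [15].

**Proposition 5.** *(i) If Assumption A holds with constant rate functions, then $y(t)=vt$.*

*(ii) Consider a queue with $nN$ servers of unit rate, arrival intensity in $[na,nb]$ with $0<a<b$, and target $C=nq_0$. Suppose that $a+(q_0-a)e^t$ and $b+(q_0-b)e^t$ lie in $(0,N)$ for $0\le t\le T$. Then the limiting threshold on the scaled queue length, $q=q_0-y$, solves*

$$q'(t)=-v(q(t)),\qquad q(0)=q_0 .$$

*It is constant in time if and only if $q_0=(\sqrt a+\sqrt b)^2/4$.*

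Part (i) covers a single-server queue whose funnel avoids the empty state. Without departures it gives $v=1/\theta$, in agreement with [1].

*Proof.* The hypothesis in (ii) says that the funnel lies in $0<q<N$, where the scaled departure rate is $q$. So Assumption A holds in both cases, and $H_i$ is affine in $x$ on the funnel.

Let $z'=v$ with $z(0)=0$, and let $p_i=\partial_vL_i(z,z')$. For a path $\gamma$ in the funnel with the same endpoints as $z$, the inequality $L_i\ge p_i\gamma'-H_i(\gamma,p_i)$ and integration by parts give

$$A_i(\gamma)-A_i(z)\ge-\int_0^t(p_i'+\partial_xH_i)(\gamma-z)\,ds .$$

Since $A_a(z)=A_b(z)$, the curve $z$ is balanced provided that

$$p_a'+\partial_xH_a\ge0\ge p_b'+\partial_xH_b. \tag{12}$$

In case (i), all these terms vanish.

In case (ii), put $\zeta_i=e^{-p_i}$, so that $\zeta_a<1<\zeta_b$. Let $\bar\zeta=(\zeta_b-\zeta_a)/\log(\zeta_b/\zeta_a)$ and $R_i=\lambda_i/\zeta_i+q\zeta_i$. Differentiating $L_a=L_b$ and $v=\lambda_i/\zeta_i-q\zeta_i$ in $q$ gives

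$$\frac{dv}{dq}=-\bar\zeta,\qquad \frac{dp_i}{dq}=\frac{\zeta_i-\bar\zeta}{R_i}.$$

Since $\partial_xH_i=1-\zeta_i$, condition (12) reads

$$-v(\bar\zeta-\zeta_a)\le R_a(1-\zeta_a),\qquad -v(\zeta_b-\bar\zeta)\le R_b(\zeta_b-1). \tag{13}$$

Both inequalities hold if $v\ge0$.

Otherwise, set $s=-v/q$. Then $0<s<\zeta_a$ and $R_i=q(2\zeta_i-s)$. Write $m=(\zeta_a+\zeta_b)/2$, $d=(\zeta_b-\zeta_a)/2$ and $g=\sqrt{\zeta_a\zeta_b}$, so that $\zeta_a<g\le\bar\zeta<m$. The equation $L_a=L_b$ becomes

$$\frac{s(1-\bar\zeta)}{\bar\zeta}=2(1-m),\qquad\text{equivalently}\qquad(1-\bar\zeta)\Big(2-\frac s{\bar\zeta}\Big)=2(m-\bar\zeta).$$

Hence $0<1-\bar\zeta\le2(m-g)\le d^2/g$. The first inequality in (13) follows from $\bar\zeta<1$ and $s<\zeta_a$.

The second is equivalent to $s(1-\bar\zeta)\le2(\zeta_b-s)(\zeta_b-1)$. Its left side is at most $d^2$. Moreover, $1-m\le\zeta_ad^2/(2g^2)\le d/4$, so $\zeta_b-1\ge3d/4$. Since $\zeta_b-s\ge2d$, the right side is at least $3d^2$. This proves (13).

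Finally, $L_i=(\sqrt{\lambda_i}-\sqrt q)^2$ at velocity zero. So $v(q)=0$ exactly when $2\sqrt q=\sqrt a+\sqrt b$. $\square$

## 6. Numerical illustration

We evaluate the limiting formulas for the control range $[0.3,0.8]$ used in [1], for which $\theta\approx1.962$.

*Finite population.* Each of $n$ individuals arrives at most once, at a common controlled rate in this range. The target is a fixed fraction $C/n<1$. Proposition 4 gives the critical time-to-go

$$\theta\log\frac{n-S}{n-C},$$

which is affine in the logarithm of the remaining population. For $C=0.6n$ and $S=0$ it equals $1.80$. The fluid model only confines it to $[1.15,\,3.05]$.

*Single server.* With scaled service rate $0.5$, Proposition 5(i) gives $v\approx0.0196$. Subtracting the service rate from the slope found in [1] would give $1/\theta-0.5\approx0.0098$, so departures cannot be replaced by their mean.

*Many servers.* In Proposition 5(ii), the limiting threshold stays at the target only when $q_0\approx0.520$. For other targets it moves away from this value as the time-to-go increases, because $v$ is decreasing in $q$.

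## 7. Discussion

Theorem 1 explains the affine policy of [1] as a special case of a balance between two rare events. With constant rates, both cheapest paths run along a straight switching line, and (6) reduces to the equation $\phi(\lambda_a\theta)=\phi(\lambda_b\theta)$ defining $\theta$. With state-dependent rates the cheapest paths can leave the curve, and the policy is no longer determined locally.

Some nondegeneracy is necessary. If both arrivals and departures can be switched off, the target can be held once it is reached. Then $y_n=0$, whereas the two actions along this curve are $\int\mu_a$ and $\int\lambda_b$, which need not agree.

The theorem locates the optimal decisions. It does not assert that other thresholds lose much probability, and it gives no rate of convergence. It also leaves open the horizons over which the funnel meets a boundary of the state space, since the contraction in Lemma 4 uses Lipschitz, nondegenerate rates.
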